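\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumptions}[theorem]{Assumptions}

\newcommand{\TT}{\mathcal T}
\newcommand{\Aut}{\mathcal A}
\newcommand{\LTLf}{LTL$_f$}
\newcommand{\Nx}{\mathsf X}
\newcommand{\Glob}{\mathsf G}
\newcommand{\Until}{\mathbin{\mathsf U}}
\newcommand{\Rel}{\mathbin{\mathsf R}}
\newcommand{\prev}[1]{{\lhd}#1}
\newcommand{\Vpre}{V^{\lhd}}
\newcommand{\combine}[2]{[#1\circledast #2]}
\newcommand{\goto}[1]{\xrightarrow{#1}}
\newcommand{\st}{\mathit{st}}
\newcommand{\regress}{\mathit{regress}}
\newcommand{\CG}{\mathrm{CG}}
\newcommand{\ExtSat}{\textnormal{\textsc{ExtSat}}}
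\newcommand{\ExtViol}{\textnormal{\textsc{ExtViol}}}
\newcommand{\monitor}{\textnormal{\textsc{monitor}}}
\newcommand{\PS}{\textnormal{\textsc{ps}}}
\newcommand{\PV}{\textnormal{\textsc{pv}}}
\newcommand{\CS}{\textnormal{\textsc{cs}}}
\newcommand{\CV}{\textnormal{\textsc{cv}}}
\newcommand{\verdict}[2]{[\![#1=#2]\!]}

\title{A Short Correctness Proof for Monitoring\\
Quantifier-free Data-aware Temporal Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anticipatory monitor observes a trace of a black-box system and reports both
whether a property holds so far and whether the future can change this.
Gianola, Montali and Winkler (2026) gave such a monitor for quantifier-free
\LTLf{} modulo theories, where the future may enlarge the underlying first-order
model. Their main theorem says that every verdict the monitor returns is right,
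provided the background theory has quantifier elimination, or is universal and
has a model completion. We give a short, self-contained proof, after one
necessary correction. If the end-of-trace marker is handled literally as
printed, the monitor errs already on an invariant, so we merge the automaton's
transitions for last and non-last instants. With this change, the theorem holds
for all theories, properties and traces of the original statement. The proof
needs two lemmas. The first reads automaton states as formulas, so that each
transition is an equivalence. The second works inside a single model of the
model completion, where the monitor's symbolic construction is ordinary backward
reachability.
\end{abstract}

\section{Introduction}

When the internals of a dynamic system are hidden, one can still check its
executions as they unfold. Runtime verification does so with monitors that are
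generated from logical properties \citep{LS09}. For systems whose executions are
finite, a common property language is \LTLf{} \citep{DV13}. A monitor is
\emph{anticipatory} if it also tells whether the present truth value of the
property is permanent \citep{BLS10}.

Executions often carry data, which \LTLf{} modulo theories \citep{GGG22}
describes by first-order constraints. A trace then comes with a first-order
model, and its future may involve elements that this model does not yet contain.

\begin{example}\label{ex:bid}
A bidding agent must change its bid $x$ at least once, and every step must raise
the bid while keeping it below a limit $k$. Over the theory of strict linear
orders with a constant $k$, and with $\prev x$ denoting the previous bid, this is
expressed by
\[
\psi_{\mathit{bid}} := \Nx\Glob\, c,
\qquad\text{where } c := (\prev x<x \wedge x<k).
\]
Suppose that the only known amounts are $0<1$, that $k=1$, and that one instant
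has been observed. If $x=1$, the property is violated for good. If $x=0$, it is
violated too, and no known amount can repair it, but a new amount between $0$ and
$1$ can. The monitor has to tell these situations apart by inspecting the model
at hand.
\end{example}

\citet{GMW26}, henceforth GMW, address this task for quantifier-free properties,
over theories that have quantifier elimination or are universal with a model
completion. They translate the property into an automaton, propagate conditions
on the data backwards through it, and evaluate these conditions on the last
observed assignment. The propagation need not terminate. Their main theorem
(Thm.~18) states that a verdict, if returned, is correct.

The argument of GMW is organized around words of constraints. Three lemmas on the
transition function yield an acceptance theorem for words consistent with a
trace (their Thm.~10), and a further lemma asserts determinism (Lem.~11). Each
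word is then given a nested existential formula, its regression constraint
(Def.~15), and four inductions relate these formulas to traces (Lem.~16) and to
paths in a graph (Lem.~17). The version available to us does not print the step
that assembles these results.

In this paper we reason about traces directly, and need neither words nor
regression constraints. Our contribution has three parts.
(1)~We observe that the theorem is false if the end-of-trace marker of GMW is
taken literally (Ex.~\ref{ex:marker}), and repair it by merging the transitions
for last and non-last instants. The graphs and the monitoring procedure are
defined as before, and we add no hypothesis on theories, properties or traces.
(2)~We write each state of the merged automaton as a strong or weak next formula.
Correctness of the automaton is then a chain of equivalences
(Lem.~\ref{lem:automaton}).
(3)~We analyze the backward propagation only over models of the model completion,
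where it is exact and the model never has to grow (Lem.~\ref{lem:graph}). One
embedding in each direction then gives all four verdicts at once
(Thm.~\ref{thm:main}). The proof relies on no result of GMW or of the works
below.

\paragraph{Related work}
The ingredients we use are known; what we add is the correction and the shorter
route to the theorem. \citet{FMPW23} monitor arithmetic properties over a fixed
structure. They remove the end marker, determinize by a subset construction, and
explore constraint graphs forwards. Our automaton is instead built by formula
progression \citep{BK00}. Specifically, its transition function is that of
\citet[Sec.~3]{DZPDV25} for propositional \LTLf{}, which computes a remaining
obligation together with an acceptance bit. Reading this pair as one formula is
in the spirit of the next normal form \citep{LRPZV19}.

\citet{WKMM26} likewise progress a property twice per instant, once as if the
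trace ended and once as if it went on. They prove correctness of a different
monitor, which calls a satisfiability checker for propositional or arithmetic
\LTLf{}, and involves neither graphs nor growing models.

The idea of moving runs into a model completion in order to justify backward
reachability is due to \citet{CGGMR18}, and \citet{GMW24} use model completions
for linear-time verification. The embedding argument in Thm.~\ref{thm:main} is a
many-step form of the characterization of covers by extensions in
\citet{CGGMR21}.

\section{Preliminaries}

\paragraph{Syntax.}
We fix a multi-sorted signature $\Sigma$ with equality, a $\Sigma$-theory $\TT$,
a finite set $V$ of variables, and a copy $\Vpre=\{\prev v\mid v\in V\}$ of $V$.
A \emph{constraint} is a quantifier-free $\Sigma$-formula over $V\cup\Vpre$.
\emph{Properties} are built from constraints $c$ by
\[
\psi ::= \top \mid \bot \mid c \mid \psi\wedge\psi \mid \psi\vee\psi
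\mid \Nx\psi \mid \Nx_w\psi \mid \psi\Until\psi \mid \psi\Rel\psi ,
\]
and $\Glob\psi$ abbreviates $\bot\Rel\psi$. This is the logic data\LTLf{} of GMW.
We also write $\Nx_\bot$ for the strong next operator $\Nx$, and $\Nx_\top$ for
the weak next operator $\Nx_w$. The letter $b$ ranges over $\{\top,\bot\}$.

\paragraph{Semantics.}
A \emph{trace} $\tau=(M,\langle\alpha_0,\dots,\alpha_{n-1}\rangle)$ of length
$|\tau|=n\geq1$ consists of a model $M$ of $\TT$ and assignments $\alpha_i$ of
$V$ in $M$. We write $\tau\beta$ for $\tau$ with one more assignment $\beta$
appended. A \emph{continuation} of $\tau$ appends zero or more assignments and
keeps the model $M$.

Let $\combine\alpha\beta$ map $\prev v$ to $\alpha(v)$ and $v$ to $\beta(v)$. A
constraint $c$ holds at an instant $i>0$ of $\tau$ if
$M,\combine{\alpha_{i-1}}{\alpha_i}\models c$. At instant $0$ it is evaluated
under $\alpha_0$, and atoms that mention $\Vpre$ count as false. Boolean
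connectives have their usual meaning, and at an instant $i<n$:
\begin{itemize}
\item $\Nx_b\chi$ has the value of $\chi$ at $i+1$ if $i<n-1$, and the value $b$
if $i=n-1$;
\item $\chi\Until\chi'$ holds if, for some $j$ with $i\le j<n$, $\chi'$ holds at
$j$ and $\chi$ holds at $i,\dots,j-1$;
\item $\chi\Rel\chi'$ holds if $\chi'$ holds at $i,\dots,n-1$, or if, for some
$j$ with $i\le j<n$, $\chi$ holds at $j$ and $\chi'$ holds at $i,\dots,j$.
\end{itemize}
We write $\tau\models^i\chi$ if $\chi$ holds at $i$, and $\tau\models\chi$ for
$\tau\models^0\chi$.

\paragraph{First-order logic.}
An \emph{embedding} $\mu\colon M\to M'$ is a sort-respecting map that preserves
atoms and negated atoms. Embeddings compose, and for every assignment $\alpha$,
\begin{equation}\label{eq:embedding}
M,\alpha\models\varphi \iff M',\mu\circ\alpha\models\varphi
\qquad\text{for all quantifier-free }\varphi.
\end{equation}
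If $M'$ is a model of $\TT$, then $\mu(\tau)$ denotes the trace
$(M',\langle\mu\circ\alpha_0,\dots,\mu\circ\alpha_{n-1}\rangle)$. Throughout the
paper, we require the following.

\begin{assumptions}\label{ass:theory}
There is a $\Sigma$-theory $\TT^*\supseteq\TT$ such that (a)~every model of $\TT$
embeds into a model of $\TT^*$, and (b)~$\TT^*$ has quantifier elimination.
\end{assumptions}

This covers both cases admitted by GMW. For universal $\TT$ it is their
definition of a model completion, and if $\TT$ has quantifier elimination one
takes $\TT^*=\TT$. Their decidability assumption serves to execute the monitor
and plays no role in its correctness. We write $\equiv_{\TT^*}$ for equivalence
in all models of $\TT^*$.

\paragraph{Monitoring.}
An \emph{extension} of $\tau$ is a continuation of $\mu(\tau)$ by at least one
instant, where $\mu$ is an embedding of the model of $\tau$ into some model of
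$\TT$.

\begin{definition}\label{def:verdict}
If $\tau\models\psi$, the \emph{monitoring state} of $\psi$ after $\tau$ is $\CS$
(current satisfaction) if some extension of $\tau$ violates $\psi$, and $\PS$
(permanent satisfaction) otherwise. If $\tau\not\models\psi$, it is $\CV$
(current violation) if some extension satisfies $\psi$, and $\PV$ (permanent
violation) otherwise. We write $\tau\models\verdict\psi s$ if the monitoring
state is $s$.
\end{definition}

\section{Automata for Properties}

An \emph{automaton} has a finite set $Q$ of states, an initial state $q_0$, a set
$Q_F$ of final states, and finitely many transitions $q\goto\varsigma q'$ labeled
by constraints. A \emph{run} on a trace $\tau$ of length $n$ is a state sequence
$q_0,\dots,q_n$ such that for each $i<n$ there is a transition
$q_i\goto\varsigma q_{i+1}$ with $\tau\models^i\varsigma$.

\begin{definition}\label{def:recognize}
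An automaton \emph{recognizes} $\psi$ if every trace $\tau$ has exactly one run,
and the last state of this run, denoted $\st(\tau)$, is final iff
$\tau\models\psi$.
\end{definition}

To build such an automaton, we rewrite properties into the form $\Nx_b\chi$.
Formulas of this form are combined by
\[
\Nx_b\chi\sqcap\Nx_{b'}\chi' := \Nx_{b\wedge b'}(\chi\wedge\chi'),
\qquad
\Nx_b\chi\sqcup\Nx_{b'}\chi' := \Nx_{b\vee b'}(\chi\vee\chi').
\]
Let $C$ be the set of constraints from which $\psi$ is built. For $a\subseteq C$,
to be thought of as the constraints that are currently true, put
$\varsigma_a:=\bigwedge_{c\in a}c\wedge\bigwedge_{c\in C\setminus a}\neg c$ and
\begin{align*}
\delta_a(b)&=\Nx_b\, b,
& \delta_a(\chi\wedge\chi')&=\delta_a(\chi)\sqcap\delta_a(\chi'),\\
\delta_a(c)&=\Nx_\top\top \ \text{ if } c\in a,
& \delta_a(\chi\vee\chi')&=\delta_a(\chi)\sqcup\delta_a(\chi'),\\
\delta_a(c)&=\Nx_\bot\bot \ \text{ if } c\in C\setminus a,
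& \delta_a(\chi\Until\chi')&=\delta_a(\chi')\sqcup
   \bigl(\delta_a(\chi)\sqcap\Nx_\bot(\chi\Until\chi')\bigr),\\
\delta_a(\Nx_b\chi)&=\Nx_b\chi,
& \delta_a(\chi\Rel\chi')&=\delta_a(\chi')\sqcap
   \bigl(\delta_a(\chi)\sqcup\Nx_\top(\chi\Rel\chi')\bigr).
\end{align*}
If $\chi$ is a positive Boolean combination of $\top$, $\bot$ and subformulas of
$\psi$, then $\delta_a(\chi)=\Nx_b\chi'$ for another such combination $\chi'$.
These combinations fall into finitely many classes under propositional
equivalence. We always replace $\chi'$ by a fixed representative of its class,
which changes no truth value.

\begin{definition}\label{def:automaton}
The automaton $\Aut_\psi$ has the initial state $\Nx_\bot\psi$. Each state
$\Nx_b\chi$ has, for every $a\subseteq C$, a transition
$\Nx_b\chi\goto{\varsigma_a}\delta_a(\chi)$, and $Q$ consists of the states
reached in this way. A state $\Nx_b\chi$ is final iff $b=\top$.
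\end{definition}

\begin{example}\label{ex:automaton}
For $\psi_{\mathit{bid}}$ we have $C=\{c\}$, and the states are
$q_0=\Nx_\bot\psi_{\mathit{bid}}$, $q_1=\Nx_\bot\Glob c$, $q_2=\Nx_\top\Glob c$
and the sink $q_3=\Nx_\bot\bot$. Both transitions from $q_0$ lead to $q_1$. From
$q_1$ and from $q_2$, the label $c$ leads to $q_2$ and $\neg c$ leads to $q_3$.
Only $q_2$ is final.
\end{example}

\begin{lemma}\label{lem:automaton}
$\Aut_\psi$ recognizes $\psi$.
\end{lemma}

\begin{proof}
Let $\tau$ have length $n$. At an instant $i$ exactly one label $\varsigma_a$
holds, namely the one with $a=\{c\in C\mid\tau\models^i c\}$. So $\tau$ has
exactly one run, say $\Nx_{b_0}\chi_0,\dots,\Nx_{b_n}\chi_n$, where $\chi_0=\psi$.

For this $a$, the formulas $\chi$ and $\delta_a(\chi)$ have the same value at
$i$, by structural induction on $\chi$. Indeed, $\Nx_b\,b$ always has the value
$b$, which settles the clauses in the left column. The operations $\sqcap$ and
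$\sqcup$ compute conjunction and disjunction, through the subscripts if $i$ is
the last instant and through the arguments otherwise. The right column thus
follows from the induction hypothesis and the equivalences
\[
\chi\Until\chi'\equiv\chi'\vee\bigl(\chi\wedge\Nx_\bot(\chi\Until\chi')\bigr),
\qquad
\chi\Rel\chi'\equiv\chi'\wedge\bigl(\chi\vee\Nx_\top(\chi\Rel\chi')\bigr),
\]
which split off the current instant in the semantics of $\Until$ and $\Rel$.

Hence $\tau\models^i\chi_i$ iff $\tau\models^i\Nx_{b_{i+1}}\chi_{i+1}$. The
latter means $\tau\models^{i+1}\chi_{i+1}$ if $i<n-1$, and $b_n=\top$ if $i=n-1$.
Chaining these equivalences gives $\tau\models\psi$ iff $b_n=\top$.
\end{proof}

\paragraph{The end-of-trace marker.}
The remainder of this section compares $\Aut_\psi$ with the automaton of GMW, and
is not used in the proof. Their labels may contain a marker $\lambda$ for the
last instant, or its negation. If $\delta_a(\chi)=\Nx_b\chi'$, then their
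transition function takes $\chi$ to $\chi'$ under $a$ and $\neg\lambda$, and to
$b$ under $a$ and $\lambda$, as a comparison of the clauses shows. So $\Aut_\psi$
stores their two successors in one state. Following only one of the two, as their
procedure does when read literally, gives wrong verdicts.

\begin{example}\label{ex:marker}
Take $\psi=\Glob(x<k)$ and the one-instant trace with $x=0$ from
Ex.~\ref{ex:bid}. The monitoring state is $\CS$, as one can append $x=1$. By
Defs.~7 and~9 of GMW, this trace is read as the symbol $\{x<k,\lambda\}$, which
leads to a final state $q_+$ without outgoing transitions. No non-final state is
reachable from $q_+$, so their procedure returns $\PS$. Reading the instant with
$\neg\lambda$ does not help: it leads to the non-final state $\psi$, and thus to
$\CV$ or $\PV$.
\end{example}

GMW also keep in a label only the constraints that the recursion inspects, and
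they discard $\TT$-unsatisfiable labels. Under their \emph{safe lookback}
condition, that no label leaving the initial state mentions $\Vpre$, neither
change affects any run. Since the next section applies to every automaton that
recognizes $\psi$, it covers this variant of $\Aut_\psi$ as well. For $\Aut_\psi$
itself, safe lookback is not needed.

\section{Monitoring Technique}

Fix a property $\psi$ and an automaton that recognizes it, such as $\Aut_\psi$.
We first recall the graphs and the procedure of GMW. For a formula $\varphi$ over
$V$ and a label $\varsigma$, let
\[
\regress(\varphi,\varsigma) :=
\exists Y.\ \varsigma[\Vpre\mapsto V,\ V\mapsto Y]\wedge\varphi[V\mapsto Y],
\]
where $Y$ is a fresh copy of $V$ and substitutions are simultaneous. Thus
$M,\alpha\models\regress(\varphi,\varsigma)$ iff there is an assignment $\beta$
in $M$ with $M,\combine\alpha\beta\models\varsigma$ and $M,\beta\models\varphi$.

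\begin{definition}\label{def:graph}
For $F\subseteq Q$, the nodes of the \emph{coreachability graph} $\CG(F)$ are
pairs of a state and a quantifier-free formula over $V$. They are generated by
two rules.
\begin{itemize}
\item[(i)] For each $q\in F$, there is a node $(q,\top)$.
\item[(ii)] For each node $(q,\varphi)$ and transition $q'\goto\varsigma q$ such
that $\regress(\varphi,\varsigma)$ is $\TT$-satisfiable, there is a node
$(q',\varphi')$ with $\varphi'\equiv_{\TT^*}\regress(\varphi,\varsigma)$, and an
edge from it to $(q,\varphi)$.
\end{itemize}
The formula $\ExtSat(q)$ is the disjunction of all $\varphi$ such that
$(q,\varphi)$ is a node of $\CG(Q_F)$. The formula $\ExtViol(q)$ is obtained in
the same way from $\CG(Q\setminus Q_F)$.
\end{definition}

A quantifier-free $\varphi'$ as in (ii) exists by
Assumptions~\ref{ass:theory}(b). Any choice will do, and existing nodes may be
reused. The two graphs just used are called $\CG^+$ and $\CG^-$ by GMW. The
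procedure below returns only if the construction of the graph it consults
terminates.

\medskip
\begin{algorithmic}[1]
\Procedure{monitor}{$\psi,\tau$}
  \State $q\gets\st(\tau)$ in the automaton for $\psi$
  \State $M\gets$ the model of $\tau$; \ $\alpha\gets$ the last assignment of $\tau$
  \If{$q\in Q_F$}
    \State \textbf{return} $\CS$ \textbf{if} $M,\alpha\models\ExtViol(q)$ \textbf{else} $\PS$
  \Else
    \State \textbf{return} $\CV$ \textbf{if} $M,\alpha\models\ExtSat(q)$ \textbf{else} $\PV$
  \EndIf
\EndProcedure
\end{algorithmic}

\begin{example}\label{ex:graph}
In Ex.~\ref{ex:bid}, $\TT^*$ is the theory of dense linear orders without
endpoints. There, both $\regress(\top,c)$ and $\regress(x<k,c)$ are equivalent to
$x<k$. For the automaton of Ex.~\ref{ex:automaton}, $\ExtSat(q_1)$ is therefore
$x<k$. After one instant, the procedure returns $\CV$ if $x=0$ and $\PV$ if
$x=1$.
\end{example}

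\paragraph{Correctness.}
Let $\tau$ have model $M$ and last assignment $\alpha$. A node $(q,\varphi)$
\emph{matches} $\tau$ if $q=\st(\tau)$ and $M,\alpha\models\varphi$, and a graph
matches $\tau$ if one of its nodes does. This is the condition that the procedure
tests. As Ex.~\ref{ex:graph} shows for $x=0$, a match need not be witnessed by a
continuation within $M$. Over a model of $\TT^*$ it always is.

\begin{lemma}\label{lem:graph}
Let $F\subseteq Q$, and let $\tau$ be a trace over a model $N$ of $\TT^*$. Then
$\CG(F)$ matches $\tau$ iff $\st(\sigma)\in F$ for some continuation $\sigma$ of
$\tau$.
\end{lemma}

\begin{proof}
We fix $N$ and prove the claim for all traces $\tau$ over $N$, writing $\alpha$
for the last assignment of $\tau$. The value of a constraint does not depend on
later instants, so the run on $\tau\beta$ prolongs the run on $\tau$. Hence
$\st(\tau\beta)=q$ iff $N,\combine\alpha\beta\models\varsigma$ for some
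transition $\st(\tau)\goto\varsigma q$. By the meaning of $\regress$,
\begin{equation}\label{eq:step}
(q,\varphi)\text{ matches some }\tau\beta
\iff
N,\alpha\models\regress(\varphi,\varsigma)
\text{ for some transition }\st(\tau)\goto\varsigma q .
\end{equation}

($\Rightarrow$) We use induction on the generation of a node that matches $\tau$.
If it stems from rule~(i), take $\sigma=\tau$. Otherwise it is
$(\st(\tau),\varphi')$ with $\varphi'\equiv_{\TT^*}\regress(\varphi,\varsigma)$,
for an earlier node $(q,\varphi)$ and a transition $\st(\tau)\goto\varsigma q$.
As $N$ is a model of $\TT^*$, we have $N,\alpha\models\regress(\varphi,\varsigma)$.
By~\eqref{eq:step}, the earlier node matches some $\tau\beta$, and the induction
hypothesis provides $\sigma$.

($\Leftarrow$) We use induction on $|\sigma|-|\tau|$. If $\sigma=\tau$, the node
$(\st(\tau),\top)$ from rule~(i) matches $\tau$. Otherwise $\sigma$ is a
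continuation of some $\tau\beta$, which by the induction hypothesis is matched by
a node $(q,\varphi)$. By~\eqref{eq:step},
$N,\alpha\models\regress(\varphi,\varsigma)$ for a transition
$\st(\tau)\goto\varsigma q$. In particular this formula is $\TT$-satisfiable, so
rule~(ii) yields a node $(\st(\tau),\varphi')$ with
$\varphi'\equiv_{\TT^*}\regress(\varphi,\varsigma)$. As $N$ is a model of
$\TT^*$, this node matches $\tau$.
\end{proof}

The main theorem follows because the monitor cannot distinguish a trace from its
image under an embedding.

\begin{theorem}\label{thm:main}
Let $\TT$ satisfy Assumptions~\ref{ass:theory}, let $\psi$ be a data\LTLf{}
property and $\tau$ a trace, and let $\monitor$ use $\Aut_\psi$ or any other
automaton that recognizes $\psi$. If $\monitor(\psi,\tau)$ returns $s$, then
$\tau\models\verdict\psi s$.
\end{theorem}

\begin{proof}
The automaton recognizes $\psi$ (for $\Aut_\psi$, by Lem.~\ref{lem:automaton}),
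so the test $q\in Q_F$ decides whether $\tau\models\psi$. Put $F=Q\setminus Q_F$
if $\st(\tau)$ is final, and $F=Q_F$ otherwise. Then a trace $\sigma$ disagrees
with $\tau$ on $\psi$ iff $\st(\sigma)\in F$, and $s\in\{\CS,\CV\}$ iff $\CG(F)$
matches $\tau$. By Def.~\ref{def:verdict}, it remains to show that
\[
\CG(F)\text{ matches }\tau
\iff
\st(\sigma)\in F\text{ for some extension }\sigma\text{ of }\tau .
\]
Labels and node formulas are quantifier-free. By~\eqref{eq:embedding}, applying
an embedding to a trace therefore changes neither its run nor the nodes that
match it.

($\Rightarrow$) By Assumptions~\ref{ass:theory}(a), some $\mu$ embeds the model
of $\tau$ into a model of $\TT^*$, which is also a model of $\TT$. The graph
matches $\mu(\tau)$, so by Lem.~\ref{lem:graph} there is a continuation $\sigma$
of $\mu(\tau)$ with $\st(\sigma)\in F$. It adds at least one instant, since
$\st(\mu(\tau))=\st(\tau)\notin F$. So $\sigma$ is an extension of $\tau$.

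($\Leftarrow$) Let $\sigma$ be a continuation of $\mu(\tau)$ with
$\st(\sigma)\in F$, for some embedding $\mu$. Let $\nu$ embed the model of
$\sigma$ into a model of $\TT^*$. Then $\nu(\sigma)$ is a continuation of
$\nu(\mu(\tau))$, and $\st(\nu(\sigma))=\st(\sigma)\in F$. By
Lem.~\ref{lem:graph} the graph matches $\nu(\mu(\tau))$, and hence it matches
$\tau$.
\end{proof}

\section{Conclusions}

We have shown that the monitor of GMW for quantifier-free properties, with its
treatment of the last instant corrected, returns only right verdicts under
Assumptions~\ref{ass:theory}. The temporal part of the proof is the one-step
unfolding of $\Until$ and $\Rel$. The first-order part consists of two facts:
backward reachability is exact in a model of $\TT^*$, and embeddings preserve
everything that the monitor evaluates. Neither fact uses that the graphs are
finite. When their construction terminates is a separate question, which is the
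subject of the solvability criteria of GMW and which we have not revisited.

\end{document}
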